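# Threshold-Free Adaptive Minimum Cost Seed Selection in Few Rounds under Independent Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection (AMCSS) asks for a cheap way to influence η users of a social network, when seeds are bought in rounds and each diffusion is observed to its end. Known approximation ratios, including that of the recent method GAAS, grow with the threshold η.

Under the independent cascade model, we replace η by σ, the largest expected truncated influence of a *single* node, which never exceeds η. We present PBS, a polynomial-time batched policy whose expected cost is at most (1+ε)(1+ln σ) times that of the optimal *fully adaptive* policy, for arbitrary positive costs and with no additive term. Its expected number of rounds is O(ε⁻³(1+ln min{σκ, η})), where κ is the ratio of the largest to the smallest cost. For uniform costs, both guarantees are therefore bounded independently of the threshold and the network size. The leading term ln σ is optimal unless NP ⊆ BPP. For fixed ε, the number of rounds is optimal up to a doubly logarithmic factor on a family of instances with non-uniform costs. We also show that greedy selection has no logarithmic guarantee under the linear threshold model.

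## 1 INTRODUCTION

An advertiser on a social network pays a few *seed* users and relies on word of mouth to reach the rest. In AMCSS [10, 11, 16], the campaign must reach η users in every outcome. Seeds are bought in rounds, and each round may use the diffusion observed so far. A good policy spends little in expectation. It also uses few rounds, since every round waits for a diffusion to finish.

Guo, Feng, Li and Shi [11] proposed GAAS, which selects b seeds per round. With costs normalized to (0,1], their Theorem 4.6 states that

$$\mathbb E[c(\mathrm{GAAS})]\le \frac{2\ln\eta}{(1-\epsilon)(1-1/e)\rho_b}\,\mathbb E[c(\pi^o)]+b+1, \tag{1}$$

where ρ_b = 1−(1−1/b)^b and π^o is the best policy with the same per-round cost as GAAS. For one seed per round and exact influence values, Al-Thani, Cui and Nagarajan [2] proved the ratio 4(1+ln η) against the unrestricted optimum. For unit costs, Esfandiari, Karbasi and Mirrokni [7] obtained a guarantee logarithmic in nη with O(log n · log(nη)) rounds, where n is the number of users.

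All these bounds deteriorate as the campaign grows, even if every user has little influence. For set cover, the greedy ratio depends only on the largest set [4]. We prove the corresponding statement for AMCSS under the independent cascade (IC) model, and we show that it survives batching. Let σ ≤ η be the largest expected influence of one node, truncated at η. Let κ = c_max/c_min, and let OPT be the expected cost of the optimal fully adaptive policy. Our contributions are as follows.

- Under IC, the exact greedy policy costs at most (1+ln σ)·OPT in expectation (Theorem 4.2). In particular the ratio 1+ln η, left open in [16], holds for AMCSS. It fails for general adaptive submodular cover [12].
- Under IC, the batched policy PBS costs at most (1+ε)(1+ln σ)·OPT and uses O(ε⁻³(1+ln min{σκ, η})) rounds, both in expectation (Theorem 4.6). Compared with (1), η becomes σ, the leading constant drops from more than 3.16 to 1+ε, the additive term disappears, and the benchmark is unrestricted. Batches have variable size, and any cap b on their size can be met at no extra cost (Corollary 4.7).
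- Unless NP ⊆ BPP, no polynomial-time policy has ratio ln σ − C ln ln σ for a certain constant C (Theorem 5.1). With non-uniform costs, a polylogarithmic ratio needs Ω(ln n/ln ln n) rounds (Theorem 5.2).
- Under the linear threshold (LT) model, greedy selection can lose a factor polynomial in η (Theorem 5.3).

## 2 PRELIMINARIES

### 2.1 Influence Diffusion Models

Let G = (V,E) be a directed graph with n nodes and edge probabilities p(u,v). In the IC model [14], a *realization* φ declares each edge *live* independently with its probability, and *blocked* otherwise. In the LT model, each node independently keeps at most one incoming edge, and keeps (u,v) with probability p(u,v). Except in Section 5.3, we work with IC.

For T,B ⊆ V, let R_φ(T;B) be the set of nodes reachable from T by live paths that contain no node of B. Paths of length zero are allowed. The *cascade* of T is R_φ(T) = R_φ(T;∅). A set is *closed* if no live edge leaves it. Cascades are closed, and a live path that ends outside a closed set avoids that set.

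An *exploration* repeatedly picks a node and reveals the states of its outgoing edges. Its choices, and its decision to stop, may depend on private coins and on what it has revealed. Induction on the steps gives the principle of *deferred decisions*: given the history of an exploration, the edges out of unpicked nodes are independent and have their original probabilities. In particular, given R_φ(S) = C, this holds for all edges whose tails lie outside C.

### 2.2 Adaptive Minimum Cost Seed Selection

Each node v has a cost c(v) > 0, and c(S) denotes the total cost of a set S. In each round a policy seeds a batch of nodes, and their cascade becomes active. The policy then sees the outgoing edges of all active nodes (*full-adoption feedback*). Our policies use only the active set.

*Definition 2.1 (AMCSS).* Given G, c and an integer 1 ≤ η ≤ n, find a policy of minimum expected cost that activates at least η nodes in every realization. We denote this minimum by OPT.

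For a cap Y and a removed set B, define

$$f_B^Y(T)=\mathbb E\min\{Y,|R_\phi(T;B)|\},\qquad \eta_B=\max\{\eta-|B|,0\},\qquad \Gamma_B=f_B^{\eta_B}.$$

When A is the active set, Γ_A(T) is the expected truncated influence of seeding T. These functions are monotone and submodular in T. We write f(T | S) = f(S∪T) − f(S) and omit braces around singletons. Let

$$\sigma=\max_{v\in V}\Gamma_\emptyset(v)\in[1,\eta].$$

Since a seed activates itself,

$$\Gamma_B(v)\in\{0\}\cup[1,\sigma]\quad\text{for all }B\text{ and }v. \tag{2}$$

*Example 2.2.* Suppose the outgoing probabilities of every node sum to at most θ < 1. Summing over paths gives σ ≤ 1/(1−θ). With uniform costs and fixed θ and ε, PBS then has a constant ratio and a constant expected number of rounds, for every n and η.

### 2.3 mRR-sets and Greedy Selection

A policy is *α-greedy* if, in each round with active set A, it seeds one node whose ratio Γ_A(v)/c(v) is at least α times the largest such ratio. ASTI [16] and GAAS [11] estimate Γ_A with *multi-root reverse reachable sets* (mRR-sets). An mRR-set consists of the nodes that reach a random root set of density 1/η_A. The estimate can be too low by a factor 1−1/e, so for b = 1 these methods aim at α = (1−ε)(1−1/e). We use random roots only in the analysis, where this bias affects only an error term.

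## 3 RELATED WORK

**Adaptive Submodular Cover.** Golovin and Krause [10] introduced this framework and claimed the greedy ratio 1+ln η. Nan and Saligrama [15] found an error in the proof, and Harris and Nagarajan [12] refuted the claim. Valid bounds are 4(1+ln η)·OPT [2] and, for unit costs, (OPT+1)ln(nη)+1 [7]. For independent items, Hellerstein, Kletenik and Parthasarathy [13] proved the ratio 1+ln η, and Deshpande, Hellerstein and Kletenik [6] gave a ratio in terms of the largest utility of one item. Neither result covers cascades, which share edges. Our accounting by prices follows the deterministic analyses of Chvátal [4] and Wolsey [18].

**Limited Adaptivity.** Trade-offs between rounds and cost are known for independent items [1, 9], and our lower bound on rounds adapts the idea of the one in [1]. The batched policy of [7] allows dependent items, but its round bound grows with n. Scanning candidates against geometric thresholds is a standard device [3].

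**Adaptive Influence Maximization.** The closest work to our main lemma is that of de Azevedo and Hennebelle [5]. On undirected graphs, they compare an adaptive policy with the marginal gains of a fixed set, losing the square root of the budget. On directed graphs, they *deplete* influential nodes by repeated seeding and obtain an adaptivity gap of O(log n/log log n). We take the depletion viewpoint from them. Our Lemma 4.5 applies to truncated influence on directed graphs, and its loss depends only on the accuracy. Fujii and Sakaue [8] showed that adaptive submodularity fails badly under LT, and Section 5.3 uses their graph.

## 4 PRICE-BASED METHOD PBS

### 4.1 Overview

PBS (price-based seeding) slowly raises a price λ per influenced user. At each price it builds a batch from the nodes whose expected marginal gain is worth their cost.

Call a set B *λ-depleted* if Γ_B(v) ≤ c(v)/λ for every v. Section 4.2 bounds the expected remaining threshold at a λ-depleted set by a function U(λ), whose integral is at most (1+ln σ)·OPT. This already settles the greedy policy.

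A batch makes marginal gains small only *in expectation*. After its diffusion some nodes remain attractive, and an adaptive policy can pick exactly those. Sections 4.3 and 4.4 show that these nodes can all be eliminated by an exploration whose expected gain is a bounded multiple of the gain of the batch. This exploration is used only in the analysis. Section 4.5 absorbs the multiple by taking small price steps.

### 4.2 Comparison with the Optimal Policy

Fix an optimal policy π*. We may assume that it seeds one inactive node at a time and stops on reaching η. Let x_v be the probability that π* seeds v. Let X_v be the decrease of the remaining threshold in that step, with X_v = 0 if v is never seeded. Put g_v = E[X_v]/x_v, and g_v = 1 if x_v = 0. By (2), we have 1 ≤ g_v ≤ σ. Also Σ_v x_v g_v = η. Define

$$U(\lambda)=\sum_{v:\,c(v)\ge\lambda}x_v\min\Big\{g_v,\frac{c(v)}{\lambda}\Big\}.$$

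This function is non-increasing and equals η for λ ≤ c_min/η. Its integral is

$$\Psi:=\int_0^\infty U(\lambda)\,d\lambda=\sum_v x_v\,c(v)\,(1+\ln g_v)\le(1+\ln\sigma)\,\mathrm{OPT}. \tag{3}$$

For unit costs, Jensen's inequality also gives Ψ ≤ (1+ln(η/OPT))·OPT.

**Lemma 4.1.** *If an exploration always ends with a closed, λ-depleted set B of picked nodes, then E[η_B] ≤ U(λ).*

*Proof.* Run π* on the same realization, with independent coins. If seeding v changes the active set of π* from P to P′, put X′_v = η_{B∪P} − η_{B∪P′}. If v is never seeded, put X′_v = 0. These terms telescope to Σ_v X′_v = η_B. Since min{η, |·|} is submodular, X′_v ≤ X_v, and so E[X′_v] ≤ x_v g_v.

The set B∪P is closed, so X′_v ≤ min{η_B, |R_φ(v;B∪P)|}. The given exploration, followed by the steps of π* before it seeds v, is itself an exploration, with picked set B∪P. By deferred decisions, the conditional mean of X′_v given its history is at most Γ_B(v). Hence E[X′_v] ≤ x_v c(v)/λ. If c(v) < λ, then (2) forces Γ_B(v) = 0, and E[X′_v] = 0. Summing over v proves the lemma. □

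**Theorem 4.2.** *Under IC, every α-greedy policy has expected cost at most Ψ/α ≤ (1+ln σ)·OPT/α.*

*Proof.* Let A_i be the active set before round i, let η_i = η_{A_i}, and let λ_i = min_v c(v)/Γ_{A_i}(v). At termination λ_i = ∞. The seed of round i costs at most λ_i/α times its expected gain. So the expected cost is at most α⁻¹ E[Σ_i λ_i(η_i − η_{i+1})], where the sum runs over the rounds played.

Let i(λ) be the first i with λ_i > λ. Then

$$\sum_i\lambda_i(\eta_i-\eta_{i+1})=\int_0^\infty\sum_{i:\lambda_i>\lambda}(\eta_i-\eta_{i+1})\,d\lambda\le\int_0^\infty\eta_{i(\lambda)}\,d\lambda .$$

Stopping the policy before round i(λ) gives an exploration that ends with a closed, λ-depleted set. Lemma 4.1 and (3) finish the proof. □

### 4.3 Repeated Cascades

We first study a single target node. The next lemma says that after many independent cascades of S have been removed, the remaining routes to the target have little overlap with a further cascade of S.

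Let H be an IC network, possibly with parallel edges. Let z be a node without outgoing edges, and let S be a node set. Put q = Pr[z ∈ R_φ(S)]. For γ > 0 and node sets T and D, define

$$h(T,D)=\Pr[z\in R_\phi(T;D)],\qquad \omega(T,D)=\Pr[z\in R_\phi(T;D)\text{ and }z\in R_\phi(S)],$$

$$u(D)=\max_T\{\omega(T,D)-\gamma\, h(T,D)\}.$$

Taking T = ∅ shows u(D) ≥ 0. If z ∈ D, then u(D) = 0.

**Lemma 4.3.** *Let D be the union of k ≥ 1 independent copies of R_φ(S). Then*

$$\mathbb E[u(D)]\le\frac{66}{\gamma k}\cdot\frac{q}{1+kq}.$$

*Proof.* We use induction on the number of edges. If z ∈ S, then z ∈ D. If z ∉ S and z has no incoming edge, then ω = 0. In both cases u(D) = 0.

Otherwise, choose an edge a = (v,z), of probability p. Let H₀ be H without a. Let H₁ be obtained by deleting all outgoing edges of v and merging v into z, also in S. Both networks have fewer edges than H. Let q₀, q₁ be their values of q, and let F₀, F₁ be their values of E[u(D)]. Then q₀ ≤ q ≤ q₁ and q = (1−p)q₀ + pq₁. We claim that

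$$\mathbb E[u(D)]\le(1-p)F_0+pF_1+\frac{q(q-q_0)}{\gamma}\big[(1-q)^k-(1-q_1)^k\big]. \tag{4}$$

Generate the k cascades with a blocked. Let D₀ be their union, and let r be the number of them that contain v. Now draw the k independent states of a. The union either stays D₀ or acquires z, so

$$\mathbb E[u(D)]=\mathbb E[(1-p)^r u(D_0)].$$

Let u₀ and u₁ be defined like u, with a forced to be blocked and live respectively. Then E[u₀(D₀)] = F₀. Outcomes with z ∈ D₀ contribute nothing, so assume z ∉ D₀.

*Case r = 0.* Both h and ω are affine in p, so u(D₀) ≤ (1−p)u₀(D₀) + p·u₁(D₀). When a is live and v ∉ D₀, reaching z is the same as reaching {v,z}. Hence u₁(D₀) is the value of u at D₀ in H₁. Moreover, a set that avoids v and z has the same probability of being the cascade of S in H₀ and in H₁. Therefore E[u₁(D₀)·1{r=0}] = F₁.

*Case r ≥ 1.* Let T attain u(D₀), and let 𝓔 be the event z ∈ R_φ(T;D₀). Since v ∈ D₀, this event does not depend on a. Let 𝒫 be the event that, with a blocked, the cascade of S contains v but not z. Its probability is q₁ − q₀. The value ω(T,D₀) exceeds its value with a blocked by exactly p·Pr[𝓔∩𝒫].

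Condition on the cascade C of S with a blocked, where C is consistent with 𝒫. A path witnessing 𝓔 must avoid C. By deferred decisions, 𝓔 has conditional probability h(T,D₀∪C) ≤ h(T,D₀). Thus Pr[𝓔∩𝒫] ≤ (q₁−q₀)·h(T,D₀). Since u(D₀) ≥ 0, we also have h(T,D₀) ≤ ω(T,D₀)/γ ≤ q/γ. Using p(q₁−q₀) = q − q₀, we obtain u(D₀) ≤ u₀(D₀) + q(q−q₀)/γ. As r ≥ 1 and u₀ ≥ 0,

$$(1-p)^r u(D_0)\le(1-p)\,u_0(D_0)+(1-p)^r\,\frac{q(q-q_0)}{\gamma}.$$

Finally, E[(1−p)^r·1{r ≥ 1, z ∉ D₀}] is the probability that D contains v but not z. This equals (1−q)^k − (1−q₁)^k. Adding the two cases proves (4).

To close the induction, put t = kq, t₀ = kq₀ and t₁ = kq₁. Then

$$(1-q)^k-(1-q_1)^k\le(1-q)^{k-1}\min\{1,t_1-t\}\le e^{1-t}\,\frac{(2+t)(t_1-t)}{1+t_1}.$$

Comparing Taylor coefficients gives t(1+t)²(2+t) = t⁴+4t³+5t²+2t ≤ 24eᵗ. Since 24e < 66 and t₀ ≤ t, the last term of (4) is at most

$$\frac{66}{\gamma k^2}\cdot\frac{(t-t_0)(t_1-t)}{(1+t_0)(1+t)(1+t_1)}=\frac{66}{\gamma k^2}\Big[\frac{t}{1+t}-(1-p)\frac{t_0}{1+t_0}-p\,\frac{t_1}{1+t_1}\Big].$$

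The equality uses t = (1−p)t₀ + pt₁. Substituting the inductive bounds on F₀ and F₁ into (4) gives the lemma. □

We pass to truncated influence by joining random roots to the target, as in an mRR-set [16]. Fix an integer cap Y ≥ 1 and write f_B for f_B^Y.

**Lemma 4.4.** *Let S ⊆ V∖B, let γ > 0, and let C₁,…,C_k be independent copies of R_φ(S;B). Put B′ = B∪C₁∪…∪C_k if Σ_i|C_i| < Y, and B′ = V otherwise. Then*

$$\mathbb E\min\{Y,|B'\setminus B|\}\le k f_B(S), \tag{5}$$

$$\mathbb E\max_{T\subseteq V\setminus B'}\big\{(1-\gamma)f_{B'}(T)-f_B(T\mid S)\big\}\le\frac{1400}{\gamma k}\,f_B(S). \tag{6}$$

*Proof.* In both cases, min{Y, |B′∖B|} ≤ Σ_i min{Y, |C_i|}. This gives (5).

For (6), delete B from G and add a node z. Join every remaining node to z with probability 1−e^{−1/Y}. We apply Lemma 4.3 to this network with parameter γ/e. Put β(s) = 1−e^{−s/Y} and τ(s) = min{1, s/Y}. A set of s nodes has a live edge to z with probability β(s). For s ≥ s′ ≥ 0,

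$$(1-1/e)\,\tau(s)\le\beta(s)\le\tau(s),\qquad \tau(s)-\tau(s')\le e\,(\beta(s)-\beta(s')). \tag{7}$$

In particular, q ≤ f_B(S)/Y.

Fix D ⊆ V∖B and T ⊆ V∖(B∪D). Let C be a copy of R_φ(S;B) drawn independently of φ. Put I = |R_φ(T;B∪D)| and I′ = |R_φ(T;B∪D∪C)|, so I′ ≤ I. We have h(T,D) = E[β(I)]. Conditioning on the cascade of S gives h(T,D) − ω(T,D) = E[(1−β(|C|))β(I′)]. Therefore

$$\omega(T,D)=\mathbb E\big[\beta(I)-\beta(I')+\beta(|C|)\beta(I')\big].$$

The same conditioning gives the first inequality below. The last one follows from (7) and (1−1/e)⁻² < e.

$$\frac{f_B(T\mid S)}{Y}\ge\mathbb E\min\{1-\tau(|C|),\tau(I')\}\ge\mathbb E\big[\tau(I')-\tau(|C|)\tau(I')\big]\ge\mathbb E[\tau(I)]-e\,\omega(T,D).$$

Now ω(T,D) ≤ (γ/e)h(T,D) + u(D), and h(T,D) ≤ E[τ(I)] = f_{B∪D}(T)/Y. Hence

$$(1-\gamma)f_{B\cup D}(T)-f_B(T\mid S)\le eY\,u(D).$$

If Σ_i|C_i| ≥ Y, the maximum in (6) is zero. Otherwise, given C₁,…,C_k, the corresponding cascades in the enlarged network all miss z with probability exp(−Σ_i|C_i|/Y) ≥ 1/e. In that event their union is C₁∪…∪C_k. By Lemma 4.3, the left side of (6) is therefore at most e·eY·66e·q/(γk). Since 66e³ < 1400 and Yq ≤ f_B(S), this proves (6). □

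### 4.4 Depletion after a Batch

Iterating Lemma 4.4 turns expected marginal gains into a bound that holds for every node in every outcome.

**Lemma 4.5.** *Let 0 < ξ < 1 and K = 4·10⁵/ξ². Suppose an exploration has picked a closed set A with η_A ≥ 1, and let S ⊆ V∖A. The exploration can be continued to a closed set B ⊇ A such that*

*(a) in every outcome, Γ_B(v) ≤ Γ_A(v | S)/(1−ξ) for every v;*

*(b) E[η_A − η_B] ≤ K·Γ_A(S), conditionally on the history up to A.*

*Proof.* Keep the cap Y = η_A fixed throughout. Put w_v = Γ_A(v | S) and w(T) = Σ_{v∈T} w_v. For i ≥ 1, set

$$\gamma_i=\xi\,2^{-i-1},\qquad k_i=\lceil 11200/\gamma_i^2\rceil,\qquad \mu_1=1,\qquad \mu_{i+1}=\frac{\mu_i}{1-2\gamma_i}.$$

Since Σ_i 2γ_i = ξ, we have μ_i ≤ 1/(1−ξ). Start with B₁ = A and S₁ = S. Stage i proceeds as follows.

1. If S_i = ∅, stop and output B = B_i.
2. Obtain B_{i+1} from B_i and S_i as in Lemma 4.4, with k_i copies.
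3. Let S_{i+1} maximize f_{B_{i+1}}(T) − μ_{i+1}w(T) over T ⊆ V∖B_{i+1}.

Step 2 can be carried out as an exploration. Generate the copies one after another, each by a search from S_i that ignores B_i. When a search processes a node that has not been picked, pick it and use its true outgoing edges. When it processes a node picked by an earlier copy, use fresh private coins instead. By deferred decisions, the copies are independent and have the required distribution. A true live edge out of a newly picked node ends in B_i or in the copy that picked it, so the union is closed. If B_{i+1} = V, pick all remaining nodes. Every completed stage adds a node, so the procedure stops.

For all i and all v ∉ B_i,

$$f_{B_i}(v\mid S_i)\le\mu_i w_v. \tag{8}$$

This holds by definition for i = 1, and by the optimality of S_i for i > 1. At the last stage S_i = ∅. Since Γ_B ≤ f_B, (8) gives (a).

Put G_i = f_{B_i}(S_i), with G_i = 0 after the procedure has stopped. Comparing S_{i+1} with the empty set shows μ_{i+1}w(S_{i+1}) ≤ G_{i+1}. By submodularity and (8),

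$$f_{B_i}(S_{i+1}\mid S_i)\le\mu_i\,w(S_{i+1})\le(1-2\gamma_i)\,G_{i+1}.$$

So T = S_{i+1} shows that the maximum in (6), with γ = γ_i, is at least γ_iG_{i+1}. Given the history before stage i, the mean of G_{i+1} is thus at most 1400·G_i/(γ_i²k_i) ≤ G_i/8. By (5),

$$\mathbb E[\eta_A-\eta_B]=\mathbb E\min\{Y,|B\setminus A|\}\le\sum_{i\ge1}k_i\,8^{1-i}\,\Gamma_A(S)\le\frac{11201}{\xi^2}\sum_{i\ge1}4^{i+1}8^{1-i}\;\Gamma_A(S).$$

The last series sums to 32, which proves (b). □

### 4.5 The Complete PBS Algorithm and Analysis

Algorithm 1 compares expected gains with thresholds by simulation. The call Test(μ,t) averages independent samples of the truncated gain whose mean is μ. It accepts if the average is at least (1−ξ/2)t. An acceptance is *correct* if μ > (1−ξ)t, and a rejection is *correct* if μ < t. The sample size is specified in the proof of Theorem 4.6.

**Algorithm 1: PBS**

**Input:** Graph G, costs c(·), threshold η, accuracy ε ∈ (0,1].

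```
1  ξ ← ε/12;  K ← 4·10^5/ξ²;  δ ← ξ/K;  A ← ∅;
2  for j = 1, 2, ... while η_A > 0 do
3      λ_j ← (1+δ)^j · c_min/η;   S ← {v ∉ A : c(v) ≤ λ_j};
4      if |S| ≥ η_A then shrink S to any η_A of its nodes, seed S, and stop;
5      for each v ∉ A ∪ S, in any order, do
6          if Test(Γ_A(v | S), c(v)/λ_j) then S ← S ∪ {v};
7      if Test(Γ_A(S), δ·η_A) then
8          seed S in one round and add the activated nodes to A;
```

**Theorem 4.6.** *Under IC, for any positive costs and any ε ∈ (0,1], PBS always reaches η, and*

$$\mathbb E[c(\mathrm{PBS})]\le(1+\epsilon)\,\Psi\le(1+\epsilon)(1+\ln\sigma)\,\mathrm{OPT}.$$

*Its expected number of rounds is O(ε⁻³(1+ln min{σκ, η})). Its running time is polynomial in the input size and 1/ε.*

*Proof.* **Feasibility and time.** Let J be the first j ≥ 1 with λ_j ≥ c_max, so J = O(δ⁻¹ ln(2ηκ)). If iteration J is reached, Line 3 selects all n − |A| ≥ η_A inactive nodes, and Line 4 finishes the campaign.

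There are at most J(n+1) tests. Each sample takes one simulation and lies in [0, η_A]. Each threshold is at least 1 in Line 6, and equals δη_A in Line 7. Put ζ = ε/(2nκ). By Chernoff bounds, O(ξ⁻²(η+δ⁻¹) ln(2Jn/ζ)) samples per test make all answers correct with probability at least 1−ζ. The total time is polynomial.

Consider the *ideal run*, in which every incorrect answer is reversed. It agrees with the real run with probability at least 1−ζ. Any run costs at most n·c_max and has at most n rounds. So errors add at most ζn·c_max = εc_min/2 ≤ εΨ/2 to the expected cost, and at most 1 to the expected number of rounds. From now on we analyze the ideal run.

**One iteration.** The final set S of iteration j satisfies

$$c(S)\le\frac{\lambda_j}{1-\xi}\,\Gamma_A(S),\qquad \Gamma_A(v\mid S)\le\frac{c(v)}{\lambda_j}\ \text{ for all }v. \tag{9}$$

If Line 4 applies, then Γ_A(S) = η_A = |S|, and both claims are immediate. Otherwise the set from Line 3 has Γ_A(S) ≥ |S| ≥ c(S)/λ_j, and each accepted node adds at least (1−ξ)c(v)/λ_j. This gives the first claim. The second follows from the rejections and submodularity.

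Let y_j be the expectation of η_A at the start of iteration j, and let s_j be the expectation of Γ_A(S) in that iteration. Both quantities count as zero after termination. Put d_j = y_j − y_{j+1}. Then y₁ = η and y_{J+1} = 0. A seeded batch lowers η_A by Γ_A(S) in expectation, and a skipped batch has Γ_A(S) < δη_A. Hence s_j ≤ d_j + δy_j.

Stop the run just before it would seed in iteration j, and continue it instead by Lemma 4.5. If it has already terminated, take B = A. By (9), the resulting set B is (1−ξ)λ_j-depleted. Lemmas 4.5(b) and 4.1 give y_j ≤ K·s_j + U((1−ξ)λ_j). Since Kδ = ξ,

$$(1-\xi)\,y_j\le K d_j+U((1-\xi)\lambda_j). \tag{10}$$

**Cost.** Let W = Σ_{j=1}^J λ_j d_j. By (9), the expected cost is at most W/(1−ξ). With λ₀ = c_min/η, summation by parts gives

$$W=\lambda_0\eta+\sum_{j=1}^J(\lambda_j-\lambda_{j-1})\,y_j .$$

Multiply by 1−ξ and apply (10). We have λ_j − λ_{j−1} ≤ δλ_j. Also, U is non-increasing and equals η on (0, λ₀]. Therefore

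$$(1-\xi)W\le K\delta W+\int_0^\infty U((1-\xi)\lambda)\,d\lambda=\xi W+\frac{\Psi}{1-\xi}.$$

The expected cost of the ideal run is thus at most

$$\frac{\Psi}{(1-\xi)^2(1-2\xi)}\le\frac{\Psi}{1-4\xi}\le\Big(1+\frac{\epsilon}{2}\Big)\Psi .$$

Adding the cost of errors and using (3) gives the stated bound.

**Rounds.** While λ_j < (1−ξ)c_min/σ, Line 3 selects nothing. By (2), every test is then rejected, so no round is played. The remaining iterations number O(δ⁻¹ ln(2σκ)).

For the other bound, each round lowers η_A by an expected fraction of at least (1−ξ)δ. In any run these fractions sum to at most 1 + 1/2 + … + 1/η ≤ 1 + ln η. So the expected number of rounds is at most (1+ln η)/((1−ξ)δ). Since δ⁻¹ = O(ε⁻³), the theorem follows. □

**Corollary 4.7.** *Under IC, let b ≥ 1, and let r̄ be the round bound of Theorem 4.6. PBS can be run with at most b seeds per round and the same cost bound, with at most r̄ rounds of fewer than b seeds in expectation. If these rounds must be filled to size b, as far as inactive nodes remain, the cost bound grows by at most (b−1)·c_max·r̄.*

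*Proof.* Split each batch into groups of b and at most one smaller group, and seed the groups in turn. The cost and the resulting active set are unchanged. For the second claim, first pad each seeded batch with at most b−1 inactive nodes. The proof of Theorem 4.6 needs only that a seeded batch lowers η_A by *at least* Γ_A(S) in expectation, which padding preserves. It therefore still bounds the number of batches and the cost of the non-padding seeds. □

**Discussion.** PBS does not need to know σ. It is a different policy from GAAS, since it uses forward simulation and chooses its own batch sizes. The constant K is large and has not been optimized, and we make no claim about practical running time.

## 5 LOWER BOUNDS

### 5.1 Seed Cost under the IC Model

Trevisan [17] proved that, for every sufficiently large constant Δ, minimum set cover with sets of size at most Δ is NP-hard to approximate within ln Δ − O(ln ln Δ).

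**Theorem 5.1.** *There is a constant C such that the following holds for every sufficiently large constant s. Unless NP ⊆ BPP, no randomized polynomial-time policy has ratio ln s − C ln ln s on all unit-cost IC instances with σ ≤ s.*

*Proof.* Let M = ⌈ln s⌉ and Δ = ⌊(s−1)/M⌋. Take a set cover instance with N elements and sets of size at most Δ. Create one node for each set and M nodes for each element. Join each set to all copies of its elements with probability 1, and put η = MN. Then σ ≤ 1 + MΔ ≤ s, and OPT is at most the minimum cover size.

Suppose t seeds reach η, and the seeded sets cover N′ elements. Then t + MN′ ≥ MN, so at most t/M elements are uncovered. Adding one set for each of them gives a cover of size at most (1+1/M)t. A policy of ratio ρ ≤ ln s therefore yields a cover of expected ratio at most ρ+1. By Markov's inequality and repetition, it yields ratio ρ+2 with high probability. Since ln Δ = ln s − O(ln ln s), Trevisan's theorem applies when C is large enough. □

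### 5.2 Number of Rounds under the IC Model

**Theorem 5.2.** *Let d ≥ 1 be an integer, let ρ ≥ 1, and put k = ⌈6ρ(d+1)²⌉. There is an IC instance with n ≤ k^{2d+2} and κ = k on which every feasible policy of expected cost at most ρ·OPT uses more than d rounds with probability at least 1/2.*

For a constant C, take ρ = d^{2C}. Then ln n = O(d ln d), so (ln n)^C ≤ ρ for large d. Hence the ratio (ln n)^C requires Ω(ln n/ln ln n) expected rounds on these instances. For fixed ε, PBS uses O(ln n).

*Proof.* Take N = 2(d+1) complete k-ary trees of depth d. For each tree vertex a, create a *gate* u_a and a *helper* v_a. Add the following edges.

- For each child a′ of a, add (u_a,u_{a′}) with probability 1 and (v_a,u_{a′}) with probability 1−1/k.
- For each leaf a, add (v_a,u_a), and join u_a to M private pendant nodes, all with probability 1.

Here M is one more than the total number of gates and helpers. Put η = MNk^d. To reach η, a policy must activate a pendant node of every leaf. Helpers cost 1, and all other nodes cost k. Since k ≥ 6N, we have n ≤ k^{2d+2}.

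Call every root *exposed*. Call a child a′ of a exposed if a is exposed and (v_a,u_{a′}) is blocked. In each tree, the exposed vertices form a branching process with offspring mean 1 and variance at most 1. Seeding their helpers level by level activates all pendant nodes. Hence OPT ≤ N(d+1) = 2(d+1)².

The number of exposed leaves of one tree has mean 1 and second moment at most d+1. So it is positive with probability at least 1/(d+1). Some tree therefore has an exposed leaf with probability at least 1−e⁻².

Call a seed *premature* in either of two cases:

- it is not a helper;
- it is the helper v_{a′} of a child of a, the edge (v_a,u_{a′}) is blocked, and v_a was not seeded in an earlier round.

Helpers have no incoming edges. So until v_a is seeded, the edge (v_a,u_{a′}) is unrevealed and is blocked with probability 1/k. Non-helpers cost k. The expected number of premature seeds is thus at most the expected cost divided by k, which is at most 1/3.

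With probability at least 1 − e⁻² − 1/3 > 1/2, there is an exposed leaf and no premature seed. The only helper that reaches the gate of this leaf is its own, so that helper is seeded. As no seed is premature, the d+1 helpers on the path from the root to this leaf are seeded in strictly increasing rounds. □

### 5.3 Seed Cost under the LT Model

Under LT, we define α-greedy policies through the expected truncated gain conditioned on the observations. The following theorem shows that Theorem 4.2 does not extend to LT, even with an additive term O(c_max).

**Theorem 5.3.** *For every sufficiently large even k, there is an LT instance with η = k⁶, c_max = k and OPT ≤ k(2+3 ln k) on which every α-greedy policy with α ≥ 1/k has expected cost at least k²/4.*

*Proof.* Put ℓ = 1 + ⌈3k ln k⌉ and M = k⁵. Take k disjoint copies of the following chain, based on [8]. Its nodes are v₁,…,v_ℓ and u₁,…,u_ℓ. Set p(v₁,u₁) = 1. For j ≥ 2, set p(v_j,u_j) = 1/k and p(u_{j−1},u_j) = 1−1/k. Join u_ℓ to M pendant nodes with weight 1. The nodes v_j cost 1, all other nodes cost k, and η = kM.

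One feasible policy seeds v₁ in each copy, and then seeds v_j whenever the cascade stops just before u_j. In that event u_j must have kept its edge from v_j. The expected cost per copy is at most 1 + (ℓ−1)/k ≤ 2 + 3 ln k.

Call a copy *fresh* if it has received fewer than k/2 seeds, all among v₂,…,v_ℓ, and none of them has activated its u_j. While some copy is fresh, the remaining threshold is at least M − 2ℓk ≥ M/2.

In a fresh copy, the unseeded v_j of highest index reaches u_ℓ with conditional probability 1/k. Its expected gain is thus at least k⁴/2. The node v₁ reaches u_ℓ with conditional probability at most (1−1/k)^{ℓ−1−k/2} ≤ 2k⁻³. Its expected gain is thus at most 2k² + ℓ + 1 ≤ 3k². So an α-greedy policy never seeds v₁ in a fresh copy.

Every copy must eventually cease to be fresh. Each seed v_j placed in a fresh copy activates u_j with conditional probability 1/k, and there are at most k/2 such seeds. With probability at least 1/2, none of them succeeds. The policy then spends at least k/2 on that copy, either on k/2 cheap seeds or on one node of cost k. Summing over the k copies gives k²/4. □

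## 6 CONCLUSION

Under the IC model, the approximability of AMCSS is governed by the influence σ of a single node. PBS attains the ratio (1+ε)(1+ln σ) against the fully adaptive optimum in O(ε⁻³(1+ln min{σκ, η})) expected rounds. It remains open to determine the number of rounds needed for uniform costs, to implement PBS efficiently with reusable mRR-sets, and to find the best ratio achievable under the LT model.
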